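# On exact inner-product representation of geodesic similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Siamese networks with an inner-product output approximate large classes of similarities, provided that the output dimension grows with the accuracy. For Euclidean, spherical and hyperbolic embeddings a fixed dimension suffices, because a function of the distance is exactly a bilinear form. We ask which other geometries have this property. Let $M$ be a Riemannian manifold of dimension at least two that is closed or covers a closed manifold. We prove that some nonconstant continuous function of its distance is a finite-dimensional inner product, of any signature, if and only if $M$ is a Euclidean space or a rank one symmetric space. No symmetry or curvature condition is assumed. The statement is global: its local version fails, and without a closed quotient there are infinitely many non-homogeneous examples in every dimension from three on.

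## 1 Introduction

Graph embedding assigns a feature to each node and predicts links from the similarity of two features. The features are often placed on a curved manifold and compared by geodesic distance. Hyperbolic spaces (Nickel & Kiela, 2017), products of space forms (Gu et al., 2019) and symmetric spaces of higher rank (López et al., 2021) have all been used.

Okuno & Shimodaira (2018) proposed to replace such specially chosen similarities by one based on an inner product. Their shifted model approximates every conditionally positive definite similarity, including the negative Poincaré distance, and their Minkowski model goes further. These guarantees let the output dimension tend to infinity. The purpose of a curved feature space, however, is to keep the dimension small.

Sometimes no limit is needed. On hyperbolic $n$-space, $-\cosh d$ is a Lorentzian inner product in dimension $n+1$, a fact exploited by Nickel & Kiela (2018). So we ask which geometries an inner-product model of fixed dimension can replace, when both the signature and the function applied to the distance are free.

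This paper makes three contributions.

1. On every complete manifold, we reduce the question to three functions: $\cos d$, $d^2$ and $\cosh d$.
2. We answer it for closed manifolds and all their covers. Only Euclidean spaces and rank one symmetric spaces occur.
3. We construct non-homogeneous, negatively curved manifolds with exact models, so the covering assumption cannot be removed.

Section 2 sets up the models, and Section 3 reviews earlier work. Section 4 states the theorems, and Section 5 concludes. Appendix A gives the non-homogeneous examples. Detailed proofs are in Supplement B.

## 2 Background: similarities on a manifold

Throughout, $M$ is a complete connected $C^\infty$ Riemannian manifold without boundary, of dimension $n\ge2$, with distance $d$. It is *closed* if it is compact. Coverings are Riemannian, and the identity counts as a covering. We put $m=n-1$.

**Definition 2.1.** A *link* is a nonconstant continuous real function $\varphi$ on the range of $d$. The kernel $g=\varphi(d)$ is a *geodesic kernel*.

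Let $f_*$ be a continuous map from a compact box of data vectors into $M$. The target similarity is $g(f_*(x),f_*(x'))$. With neural networks $f,u,r$, the three models of Okuno & Shimodaira (2018) are

$$
\begin{aligned}
\text{IPS:}&\quad \langle f(x),f(x')\rangle,\\
\text{SIPS:}&\quad \langle f(x),f(x')\rangle+u(x)+u(x'),\\
\text{MIPS:}&\quad \langle f(x),f(x')\rangle-\langle r(x),r(x')\rangle .
\end{aligned}
$$

The names stand for inner product similarity and its shifted and Minkowski versions. The *dimension* of a model is its total number of outputs.

A kernel is positive definite (PD) if all its Gram matrices are positive semidefinite. It is conditionally PD (CPD) if this holds on coefficient vectors with sum zero.

## 3 Previous studies

### 3.1 Growing dimension

IPS approximates PD similarities (Okuno et al., 2018). SIPS approximates CPD similarities, and MIPS approximates differences of PD similarities (Okuno & Shimodaira, 2018).

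Definiteness of geodesic kernels is studied by Faraut & Harzallah (1974) and Feragen et al. (2015). Da Costa et al. (2023) study their decomposition into PD parts, and Kroshnin et al. (2025) study the signature of squared distance matrices.

### 3.2 Helical immersions and harmonic manifolds

The closest geometric work concerns the definite case. An immersion into a Euclidean space that sends all geodesics to congruent curves is called helical. Sakamoto (1977) classified immersions with planar geodesics. Besse (1978) and Sakamoto (1982) related minimal helical immersions in spheres to harmonic manifolds.

With a definite form, the inner products along a geodesic determine its image up to congruence. With an indefinite form they do not, since the image can move in null directions. This is the main difficulty here.

Let $\Theta(u,r)$ be the volume density in polar coordinates at distance $r$ in the unit direction $u$, so that $\Theta=r^m$ in $\mathbb R^n$. The manifold is *harmonic* if $\Theta$ is independent of $u$ for small $r$. A closed manifold is *Blaschke* if its injectivity radius equals its diameter.

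**Theorem 3.1** (known results).

- **(a)** A closed simply connected harmonic manifold is a rank one symmetric space (Szabó, 1990).
- **(b)** A Blaschke manifold that is not simply connected is a round $\mathbb{RP}^n$ (Green, Berger, Kazdan, Weinstein and Yang; see Besse, 1978, and Yang, 1980).
- **(c)** A noncompact simply connected harmonic manifold with $\Theta\asymp e^{hr}$ as $r\to\infty$, $h>0$, is a rank one symmetric space if it covers a closed manifold (Knieper, 2012).

The Blaschke conjecture predicts that every Blaschke manifold is a rank one symmetric space. We do not assume it. The closed case of our theorem proves it for manifolds that have a geodesic kernel of finite rank.

## 4 Similarities of finite rank

### 4.1 What a fixed dimension can represent

**Definition 4.1.** The *rank* of $g$ is the dimension of $\operatorname{span}\{g(p,\cdot):p\in M\}$. A model *represents $g$ in fixed dimension* if there is a $K$ such that, for every box and every $f_*$, models of dimension at most $K$ approximate the target similarity uniformly to any accuracy.

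**Proposition 4.1.** MIPS represents $g$ in fixed dimension if and only if $g$ has finite rank. The same holds for IPS with the extra condition that $g$ is PD, and for SIPS with the extra condition that $g$ is CPD.

*Proof.* Any finite subset of $M$ lies in the image of some $f_*$. Bounded rank, PD and CPD pass to limits of Gram matrices, which proves necessity.

Conversely, a continuous kernel of finite rank is a finite sum $\sum_i\pm F_i(p)F_i(p')$ with continuous $F_i$. The signs can be taken positive if it is PD. If $g$ is CPD, then $g(p,p')-g(p,o)-g(o,p')+g(o,o)$ is PD for any fixed $o$. The universal approximation theorem supplies the networks. ∎

### 4.2 Examples

**Example 4.1** (constant curvature). On $\mathbb R^n$, the kernel $-d^2/2$ has the SIPS form. On the unit sphere, $\cos d$ is the ambient inner product. On the hyperboloid, $-\cosh d$ is the ambient Lorentzian product.

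**Example 4.2** (other rank one spaces). Points of a projective space over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or of the Cayley plane, are rank one idempotents $P$. In the usual normalization $\cos^2d=\operatorname{Re}\operatorname{tr}(PP')$. The same expression gives $\cosh^2d$ on the corresponding hyperbolic spaces.

These examples exhaust the Euclidean and rank one symmetric spaces. Each covers a closed manifold (Borel, 1963).

### 4.3 Representation theorems

**Theorem 4.1** (links). Suppose that $\varphi(d)$ has finite rank. After rescaling the metric, there is a function

$$c(t)\in\{\cos t,\ -t^2/2,\ -\cosh t\}$$

such that $\varphi$ is a polynomial in $c$ and $c(d)$ has finite rank. The metric is real-analytic. If $M$ is closed, then $c=\cos$ and $M$ is Blaschke. Otherwise $c\neq\cos$ and $M$ has no cut points.

The proof is in Supplement B.1. It uses Ax's transcendence theorem to exclude links with independent frequencies.

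**Theorem 4.2** (geometries). Suppose that $M$ is closed or covers a closed manifold. Then $M$ has a geodesic kernel of finite rank if and only if it is a Euclidean space or a rank one symmetric space.

Here is the idea in the closed case. Finite rank makes the feature vector of a point $\gamma(t)$ on a geodesic an algebraic function of $e^{it}$. If this function is entire, then $M$ is harmonic. Otherwise there is a singularity nearest to the real axis. We show that a certain quadratic expression equals $1$ at every generic branch point, and that it would tend to $0$ at branch points close to the nearest singularity. So there are no such branch points, and the singularity is removable. The proof occupies Supplements B.2–B.6.

### 4.4 Interpretation for the three models

**Corollary 4.1.** Among manifolds that cover a closed manifold, a geodesic kernel can be represented in fixed dimension exactly in the following cases.

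| Model | Manifolds |
|---|---|
| IPS | compact rank one symmetric spaces |
| SIPS | these and $\mathbb R^n$ |
| MIPS | all rank one symmetric spaces and $\mathbb R^n$ |

*Proof.* Sufficiency follows from the examples. On a noncompact manifold, Theorem 4.1 makes $\varphi$ unbounded, so $g$ is not PD. If $M$ is also non-flat, then $c=-\cosh$ by Supplement B.6, so $|\varphi|$ grows exponentially. For a CPD kernel, $\sqrt{\varphi(0)-\varphi(t)}$ is subadditive, which allows only quadratic growth. ∎

In particular, no link works for flat tori, Grassmannians of higher rank, non-flat products of two or more space forms, or positive definite matrices of size at least two with the affine-invariant metric.

The conclusion also applies to rankings. If a bilinear score of continuous features orders all pairs exactly as the distance does, it is a strictly monotone link of $d$.

## 5 Conclusion

Among closed manifolds and their covers, fixed-dimensional inner-product models capture exactly the Euclidean and rank one symmetric geometries. Every other such geometry needs a dimension that grows with the accuracy, whatever the link and signature. We have not classified general noncompact manifolds. Appendix A shows that the answer there is richer.

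## Appendix A. Beyond manifolds with a closed quotient

Damek–Ricci spaces (Damek & Ricci, 1992) give further examples, since their explicit distance formula shows that $\cosh^2(d/2)$ has finite rank. They are homogeneous and harmonic. Neither property is necessary.

**Proposition A.1.** For $n\ge3$ and each integer $j\ge2$, there is a complete metric on $\mathbb R^n$ such that $\cosh d$ has finite rank, the scalar curvature is nonconstant, and the sectional curvatures fill $[-1,-j^{-2}]$.

*Proof.* Let $N$ be hyperbolic $(n-1)$-space of curvature $-j^{-2}$. Give $\mathbb R\times N$ the complete warped metric $dr^2+\cosh^2r\,g_N$ (Bishop & O'Neill, 1969).

Replacing the $N$-component of a path by its arc length gives a path of the same length in the hyperbolic plane, in Fermi coordinates. Conversely, every geodesic of $N$ spans such a plane. Hence

$$\cosh d=\cosh r\cosh r'\cosh d_N-\sinh r\sinh r' .$$

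The kernel $\cosh(d_N/j)$ has finite rank, and $\cosh d_N$ is a Chebyshev polynomial in it. So $\cosh d$ has finite rank.

Planes containing $\partial_r$ have curvature $-1$. Planes tangent to $N$ have curvature $-(j^{-2}+\sinh^2r)/\cosh^2r$. All other curvatures lie between these. ∎

Similarly, let $N$ be the $(n-1)$-sphere of radius $2$, and consider the incomplete metric $dr^2+\sin^2r\,g_N$ with $0<r<\pi$. On small balls,

$$\cos d=\cos r\cos r'+\sin r\sin r'\cos d_N$$

has finite rank, while the scalar curvature is nonconstant for $n\ge3$. So the closed case of Theorem 4.2 has no local version.

## Supplement B. Proofs

### B.1 Proof of Theorem 4.1

**Step 1: the link is an exponential polynomial.** Put $\psi(t)=\varphi(|t|)$, and take a minimizing segment of length $\ell$. The functions $\psi(\cdot-s)$, $0<s<\ell$, span a finite-dimensional space on $(0,\ell)$. This space is closed in distributions, so it contains all derivatives of $\psi(\cdot-s)$. Hence $\psi$ solves a constant-coefficient linear ODE on $(-s,\ell-s)$. These intervals overlap, so

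$$\psi(t)=\sum_\lambda P_\lambda(t)e^{\lambda t}$$

with finitely many nonzero polynomials $P_\lambda$.

**Step 2: smoothness.** Let $V_g$ be the span of the functions $g(p,\cdot)$, and fix $o\in M$. The points $p$ outside the cut locus of $o$ are dense, so their functions already span $V_g$. They are smooth near $o$. Thus every geodesic kernel of finite rank is smooth.

**Step 3: the frequencies.** We use the following theorem of Ax (1971). If formal power series $a_1,\dots,a_k$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(a_1,\dots,a_k,e^{a_1},\dots,e^{a_k})$ has transcendence degree at least $k+1$.

For every $k$, there are points $p_1,\dots,p_k$ near $o$ such that the Taylor series at $o$ of $d_i=d(p_i,\cdot)$ are $\mathbb C$-linearly independent modulo constants. Indeed, after rescaling normal coordinates, these series converge to those of Euclidean distances from $k$ distinct points. The Euclidean distances are independent, because they are analytic on the connected complement of the points and each is singular at its own point. Independence is an open condition.

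We have

$$|\nabla\psi(d_i)|^2=\psi'(d_i)^2,\qquad \nabla\psi(d_i)\cdot\nabla\psi^{(l)}(d_i)=\psi'(d_i)\psi^{(l+1)}(d_i).$$

By induction, $\psi^{(l)}(d_i)$ is algebraic over the field generated by the derivatives of order at most $l$ of the metric coefficients and of a basis of $V_g$. Finitely many derivatives of $\psi$ span all $t^je^{\lambda t}$ with $j\le\deg P_\lambda$. So the corresponding series $d_i^{\,j}e^{\lambda d_i}$ are algebraic over a field whose transcendence degree $k_0$ does not depend on $k$.

Take $k>k_0$. If there is a nonzero frequency $\lambda$ and some coefficient is nonconstant, Ax's theorem fails for the series $\lambda d_i$. If two frequencies $\lambda,\mu$ are $\mathbb Q$-independent, it fails for the $2k$ series $\lambda d_i,\mu d_i$, whose field has transcendence degree at most $k+k_0$.

So either $\psi$ is a polynomial, or its coefficients are constant and its frequencies generate a cyclic group. Since $\psi$ is real and even, it is a polynomial in some $c_0\in\{t^2,\cos\kappa t,\cosh\kappa t\}$.

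**Step 4: the basic link.** Write $c_0'^2=R(c_0)$, where $\deg R\in\{1,2\}$. Let $\mathcal A$ be the algebra of real polynomials $P$ such that $P(c_0(d))$ has finite rank. Taking the squared gradient in one variable shows that $P\in\mathcal A$ implies $RP'^2\in\mathcal A$.

By the polynomial form of Lüroth's theorem, the fraction field of $\mathcal A$ is $\mathbb R(Q)$ for a polynomial $Q$. Write $\psi=P(c_0)$ and $P=P_1(Q)$. Then $RQ'^2$ lies in $\mathbb R(Q)$, so it is a polynomial in $Q$, of degree at most two. The even function $Q(c_0(t))$ therefore solves an equation $\chi''=a\chi+b$. After rescaling, it is an affine function of one of the three functions $c$.

It remains to prove $Q\in\mathcal A$. Write $Q=A/B$ with $A,B\in\mathcal A$. Put $A_p=A(c_0(d(p,\cdot)))$, and define $B_p,P_p,Q_p$ likewise. A basis of the span of all $A_p,B_p,P_p$ maps $M$ into a finite-dimensional space. Let $Z_1,\dots,Z_s$ be the irreducible components of the complex Zariski closure of the image.

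If $B_p\not\equiv0$ on $Z_i$, then $P_1(A_p/B_p)=P_p$ is a linear function there. On the normalized projective closure of $Z_i$, the poles of $A_p/B_p$ are thus bounded by the hyperplane at infinity. Such functions form a finite-dimensional space $E_i$ that does not depend on $p$.

Assign to $p$ the resulting element of $\bigoplus_iE_i$, with entry $0$ where $B_p\equiv0$. A linear relation among these elements gives the same relation among the $Q_p$ on the dense set where the relevant $B_p$ are nonzero. By continuity it holds everywhere. So $Q\in\mathcal A$.

**Step 5: analyticity.** From now on put $F(p)=c(d(p,\cdot))$ and $V=\operatorname{span}F(M)$. The rule $\langle F(p),f\rangle=f(p)$ defines a nondegenerate symmetric form on $V$. Since $c''(0)=-1$, the map $F$ is an isometric immersion. With $c'^2=R(c)$, every $f=F(p)$ solves

$$|\nabla f|^2=R(f).\tag{1}$$

This is a system of quadratic equations on $V$.

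A solution $h$ of its linearization at $F(p)$ satisfies $c'h'=c''h$ along each minimizing geodesic from $p$. The zeros of $c'$ are simple and $h$ is smooth, so $h$ is a constant multiple of $c'$ along that geodesic. Thus $h$ is determined by $dh_p$, and the linearization has a kernel of dimension at most $n$.

By the implicit function theorem, $F$ maps a neighbourhood of $p$ onto an open piece of a nonsingular $n$-dimensional real algebraic set. Hence $M$, $F$ and the metric are real-analytic, and the functions in $V$ generate a field of transcendence degree $n$.

**Step 6: cut points.** If two minimizing geodesics from $p$ end at the same point, smoothness of $F(p)$ forces $c'(d)=0$ there. Such points are dense in the cut locus (Bishop, 1977). So the cut distance is either infinite or a positive zero of $c'$. It is continuous on the connected unit tangent bundle $SM$, hence constant. If $M$ is closed, it follows that $M$ is Blaschke and $c=\cos$. Otherwise there are no cut points.

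Suppose that there are no cut points and $c=\cos$. The value and gradient at $p$ of the function $F(\exp_ptu)$ are $\cos t$ and $u\sin t$. By Step 5, for generic $u$ the curve $F(\exp_ptu)$ is algebraic over $\mathbb C(e^{it})$. It has only finitely many translates by $2\pi\mathbb Z$, so it is periodic. Hence $F(p)=F(p')$ for some $p'\ne p$.

Then $\cos d(p',\cdot)$ has a strict local maximum at $p$. This is impossible, because $d(p',\cdot)$ is a smooth submersion near $p$ and $n\ge2$. ∎

### B.2 Geodesics in complex time

Extend $\langle\cdot,\cdot\rangle$ complex-bilinearly to $V_{\mathbb C}$. Fix a unit vector $u_0$ and an analytic hypersurface $\Sigma$ orthogonal to it, with coordinates $q\in\mathbb R^m$.

Label nearby unit-speed geodesics by $w=(q,v)$. Here $q$ is the starting point on $\Sigma$, and $v\in\mathbb R^m$ is the restriction to $\Sigma$ of the initial covector. Put

$$y(w,t)=F(\gamma_w(t)),\qquad \operatorname{sn}=-c' .$$

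Write $F(q)$ for the restriction of $F$ to $\Sigma$, and define $S(q;y)$ by $c(S)=\langle F(q),y\rangle$. For small $t>0$ this is the distance from $q$ to the endpoint, so $S=t$ and $S_q=-v$. Thus

$$\langle F(q),y\rangle=c(t),\qquad\langle F_q(q),y\rangle=v\operatorname{sn}t.\tag{2}$$

In particular, $y_t,y_{v_1},\dots,y_{v_m}$ are independent when $\operatorname{sn}t\neq0$. Define

$$H=S_{qq}=\frac{c''(t)vv^\top-\langle F_{qq},y\rangle}{\operatorname{sn}t},\qquad L_i=\partial_{q_i}-\sum_jH_{ij}\partial_{v_j}-v_i\partial_t .$$

The field $L_i$ moves the starting point while fixing the endpoint. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(y_t,y_v)$, which is the tangent space at the endpoint. Then

$$[L_i,L_j]=0,\qquad L_iy=0,\qquad L_i\Pi=0.\tag{3}$$

Let $y',H'$ denote values at a second time $t'$ on the same geodesic, and put $G_{ij}(t,t')=\langle y_{v_i},y'_{v_j}\rangle$. The definition of $F$ and the Gauss lemma give

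$$\langle y,y'\rangle=c(t-t'),\qquad\langle y,y'_v\rangle=0.\tag{4}$$

Apply $\partial_{q_i}-\sum_kH'_{ik}\partial_{v_k}-v_i(\partial_t+\partial_{t'})$ to the second identity. By (3), this operator sends $y$ to $\sum_k(H-H')_{ik}y_{v_k}$. It sends $y'_{v_j}$ to $\delta_{ij}y'_{t}$ plus a combination of the $y'_{v_k}$. Therefore

$$(H-H')\,G(t,t')=-\operatorname{sn}(t-t')\,I,\qquad H_t=-G(t,t)^{-1}.\tag{5}$$

So the gradient of a function $f$ of the endpoint is

$$\nabla f=f_t\,y_t-f_v^\top H_t\,y_v.\tag{6}$$

Identities (2)–(6) persist under analytic continuation, carried out separately in $t$ and $t'$.

**The density.** Let $J(t)$ be the matrix of the Jacobi fields $y_v$ in a parallel frame, so that $G(t,t)=J^\top J$. The Jacobi tensor vanishing at $t'$ with derivative $I$ is $J(t)(H'-H)J(t')^\top$. Hence $\alpha(t,t')=\Theta(\dot\gamma(t'),t-t')$ satisfies

$$\alpha=\det J(t)\det J(t')\det(H'-H)=\frac{\operatorname{sn}(t-t')^m\det J(t)\det J(t')}{\det G(t,t')}.\tag{7}$$

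**Lemma B.1.** The vector $y$ is a polynomial in the entries of $H$ and finitely many of their iterated $L$-derivatives. The coefficients are holomorphic in $w$ near $0$ and entire in $t$.

*Proof.* These entries are the derivatives of order at least two, along $\Sigma$, of the distance to the endpoint. The equation $|\nabla d|=1$ can be solved for the normal derivative. So they determine the full jet of that distance at $q$ polynomially, with coefficients holomorphic in $w$. They therefore determine the jet of the function $y\in V$. Since $V$ is a finite-dimensional space of analytic functions, a jet of fixed order determines its elements linearly. ∎

**Algebraicity.** The $n$ quantities in (2) are independent functions of the endpoint. By Step 5, each coordinate of $y$ satisfies a squarefree polynomial equation. Its coefficients are holomorphic in $w$ and polynomial in $e^{\pm it}$, $t$ or $e^{\pm t}$, according to $c$. Let $\Delta(w,t)$ be the product of the leading coefficients and discriminants of these equations.

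Call $w$ *generic* if, near $w$, the zero set of $\Delta$ is a disjoint union of holomorphic graphs $t=T_j(w)$. This excludes only a proper analytic subset. For generic $w$, the function $y$ continues to a branched cover of the $t$-plane. Near a graph $t=T(w)$, each branch is meromorphic in $(w,\xi)$, where $\xi^k=t-T(w)$, with poles only on $\xi=0$. The least possible $k$ is the ramification index.

We fix a bound $N$ for the number of sheets and for the number of roots $T_j$ per period.

### B.3 Branch points

In B.3 and B.5, $M$ is closed, so $c=\cos$. An *upper branch* is a continuation of $y(w,\cdot)$ from the real axis along a path in $\operatorname{Im}t>0$.

**Lemma B.2.** For real $w$, the matrix $\operatorname{Im}H$ is negative definite on every upper branch. Near a real generic $w$, upper branches of $H$ have no poles along $\xi=0$.

*Proof.* Continuing along the conjugate path gives $H'=\overline H$ at $t'=\bar t$. By (5), $\operatorname{Im}H$ is invertible. It is negative definite just above small positive times, since $H_t<0$ there. So it is negative definite along the whole path.

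For real $a\ne0$, the function $a^\top Ha$ takes values in a half-plane and cannot have a pole. Thus the polar coefficients of $H$ vanish for an open set of real $w$, and hence identically. ∎

**Lemma B.3.** Suppose that an upper branch has ramification index $k\ge2$ along $t=T(w)$, near a real generic $w$ with $\operatorname{Im}T>0$. Put $e=\partial T/\partial v$. Then $H_te$ is holomorphic in $(w,\xi)$, and

$$e^\top H_t\,e=1\quad\text{on }\xi=0.$$

*Proof.* It suffices to work near a general point of $\xi=0$.

*(i) $\Pi$ has a pole along $\xi=0$.* Suppose not. Put $\xi'=\lambda\xi$ with $\lambda$ a primitive $k$-th root of unity. For small $\xi$, the projections $\Pi(\xi)$ and $\Pi(\xi')$ are close. So the form pairs their ranges nondegenerately. By (4), the matrix of this pairing is $1\oplus G$, so $G$ is invertible.

Since $t=t'$, identity (5) gives $H(\xi)=H(\xi')$. By Lemma B.1, $y$ is single-valued, a contradiction.

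*(ii) The $L_i$ are holomorphic and tangent to $\xi=0$.* In the coordinates $(q,v,\xi)$,

$$L_i=\partial_{q_i}-\sum_jH_{ij}\partial_{v_j}+\frac{\sigma_i}{k\xi^{k-1}}\partial_\xi,\qquad\sigma=He-T_q-v .$$

Suppose that $\sigma_i$ vanishes to order $l<k$. Then $\xi^{k-1-l}L_i$ is holomorphic, is transverse to $\xi=0$, and annihilates $\Pi$. This contradicts (i).

So $\xi^k$ divides $\sigma$, which proves (ii). It follows that $H_te=\partial_t\sigma$ is holomorphic. By Lemma B.1, so is $y$.

*(iii) A basis of $V_{\mathbb C}$.* By (ii) and (3), there are local coordinates $(q,b)$ with $L_i=\partial_{q_i}$. Let $(q_0,b_0)$ be our point. Both $y$ and $\Pi$ depend only on $b$. Let $\rho(b)$ be the function equal to $\xi^k$ on $q=q_0$. By tangency, $\rho$ is $\xi^k$ times a unit. So $\rho_t$, the derivative at fixed $w$, is holomorphic.

Now evaluate the *original* branch at $(q,v(q,b),t')$ for small $t'$. As $(q,t')$ varies, these vectors fill an open piece of the complexification of $F(M)$, so they span $V_{\mathbb C}$. Choose finitely many $(q_l,t'_l)$ giving a basis $a_l(b)$, holomorphic near $b_0$. By (4),

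$$\Pi a_l=-\sin(t-t'_l)\,y_t,\qquad\langle\nabla\rho,a_l\rangle=-\sin(t-t'_l)\,\rho_t,$$

with the right sides evaluated at $(q_l,b)$. The first identity and (i) show that $y_t$ has a pole along $\xi=0$. The second shows that $\nabla\rho$ is bounded.

*(iv) Conclusion.* On $q=q_0$ we have $\rho_t=1$ and $\rho_v=-e$. Also $y_v=\tilde y_v-e\,y_t$, where $\tilde y_v$ is the derivative at fixed $\xi$ and is holomorphic. By (6),

$$\nabla\rho=(1-e^\top H_te)\,y_t+(H_te)^\top\tilde y_v .$$

The left side and the last term are bounded, while $y_t$ has a pole. So its coefficient vanishes on $\xi=0$. ∎

### B.4 Three facts from complex analysis

**Lemma B.4.** Let $h$ be holomorphic with $|h|\le1$ on a branched cover of the unit disc with at most $N$ sheets. On a connected set lying over $|\zeta|\le\varrho$, the oscillation of $h$ is at most $C_N\varrho^{1/N}$.

*Proof.* The values over $\zeta$ are the roots of a monic polynomial with bounded holomorphic coefficients. These coefficients differ by $O(\varrho)$ from those at $0$. So each value is within $O(\varrho^{1/N})$ of one of the at most $N$ values over $0$. Connectedness gives the claim. ∎

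**Lemma B.5.** Consider a cover of $|\zeta|<2K$, $K\ge1$, with at most $N$ sheets. Suppose that it is branched only over at most $N$ points $\zeta_j$ in $|\zeta|\le K/2$, whose mutual distances are at least $s\in(0,1]$. Let $H$ be a holomorphic $m\times m$ matrix function on it, with oscillation at most $\omega$. Let vectors $e_j$ satisfy

$$|e_j|\le\Lambda,\qquad|e_j-e_l|\le\Lambda|\zeta_j-\zeta_l| .$$

If each $H_\zeta e_j$ is holomorphic at all points over $\zeta_j$, then at those points

$$|H_\zeta e_j|\le C\omega\log(2/s),\qquad C=C(N,K,\Lambda,m).$$

*Proof.* Choose a function $e(\zeta)$ with Lipschitz constant $O(\Lambda)$ that equals $e_j$ on $|\zeta-\zeta_j|\le s/4$. Then $H_\zeta e$ is continuous on the cover. Let $\mu$ be the largest modulus of its coordinates over $|\zeta|\le K$, and let $h$ be a coordinate attaining it.

For $1\le l\le N$, let $p_l(\zeta)$ be the sum of $h^l$ over the sheets. It is Lipschitz, and holomorphic on the discs $|\zeta-\zeta_j|<s/4$. Put $\delta(\zeta)=\min_j|\zeta-\zeta_j|$. Cauchy's estimate gives $|H_\zeta|\le C\omega/\delta$. So outside those discs,

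$$|\bar\partial p_l|\le C\mu^{l-1}\omega/\delta,$$

and $|p_l|\le C\omega^l$ on $|\zeta|=K$. The Cauchy–Pompeiu formula yields

$$\sup|p_l|\le C\omega^l+C\mu^{l-1}\omega\log(2/s).$$

By Newton's identities, $\mu^l\le C\sup|p_l|$ for some $l$. Hence $\mu\le C\omega\log(2/s)$. ∎

**Lemma B.6.** Let $h_\varepsilon$ be holomorphic near each compact subset of a domain $\Omega\subset\mathbb C^a$ for all small $\varepsilon>0$, and continuous in $\varepsilon$. Suppose that it is a root of a polynomial with nonzero discriminant whose coefficients are holomorphic near $\{0\}\times\Omega$. Then $h_\varepsilon$ has a locally uniformly convergent Puiseux expansion in $\varepsilon$, with coefficients holomorphic on $\Omega$.

*Proof.* Take the lowest term in $\varepsilon$ of the product of the leading coefficient and the discriminant. Off its zero set, the claim is the Puiseux theorem with parameters. Cauchy's formula on small circles avoiding that set extends the expansion across it. ∎

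### B.5 Geodesics of a closed manifold are entire

**Proposition B.1.** If $M$ is closed, then $F(\gamma_u(t))$ extends real-analytically to $SM\times\mathbb C$, holomorphically in $t$.

*Proof.* Let $r_0$ be the supremum of the $r$ for which such an extension exists on $SM\times\{|\operatorname{Im}t|<r\}$. Compactness gives $r_0>0$. We call this extension the *principal branch*.

Suppose that $r_0<\infty$, and put $T_0=ir_0$. We will extend the principal branch across $(u_0,T_0)$ for an arbitrary $u_0$. Compactness, conjugation and invariance under the geodesic flow then contradict the choice of $r_0$.

**Step 1: $y$ is bounded on the strip.** Fix $p\in M$ and put $f=\langle F(p),y\rangle$. Let $\mu(r)$ be the maximum of $|f|$ on $\operatorname{Im}t=r$, for $0<r<r_0$.

Centre the coordinates at a maximizing geodesic. There $f_q/f$ and $f_v/f$ are purely imaginary, and (3) gives $f_q=Hf_v$. Since $\operatorname{Im}H$ is invertible, $f_v=0$. By (1) and (6), $f_t^2=1-f^2$ at that point.

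So the locally Lipschitz function $\mu$ satisfies $\mu'\le\sqrt{1+\mu^2}$ almost everywhere. It is therefore bounded on $[0,r_0)$. The vectors $F(p)$ span $V$, so $y$ is bounded.

**Step 2: $H$ is almost constant near $T_0$.** Return to the coordinates at $u_0$. For small real generic $w$, let $C_w(\varrho)$ be the component of the cover over $|t-T_0|<\varrho$ that contains the principal lower half-disc. On $C_w(r_0)$ we have $\operatorname{Im}H<0$.

Fix a small $\varrho_1$. A Cayley transform maps $\{\operatorname{Im}H<0\}$ onto the symmetric matrices of norm less than one. Choose it to send the principal value $H(w,T_0-i\varrho_1/2)$ to $0$. These values lie in a fixed compact subset of $\{\operatorname{Im}H<0\}$ when $w$ is small.

By Lemma B.4, the transform has norm at most $1/2$ on $C_w(\varrho_1)$. So $H$ stays in a fixed compact subset of $\{\operatorname{Im}H<0\}$ there, and

$$\operatorname{osc}_{C_w(\varrho)}H\le C\varrho^{1/N}\qquad(\varrho\le\varrho_1).\tag{8}$$

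On the principal branch, these bounds pass to all small real $w$ by continuity. Hence the principal branch of $H$ has a limit $H_0$ at $(0,T_0)$, and $\operatorname{Im}H_0<0$.

**Step 3: holomorphic coordinates.** Let $U$ be the set of $(w,t)$ with $w$ real, $|w|<\delta$, $|t-T_0|<\delta$ and $\operatorname{Im}t<r_0$, for a small $\delta$. By (3),

$$dy=(dv+H\,dq)^\top y_v+(dt+v^\top dq)\,y_t .$$

So $y$ is an immersion of $U$ with complex tangent spaces. This makes $U$ a complex $n$-manifold on which $y$ is holomorphic.

Define holomorphic functions $z_0=S(0;y)-T_0$ and $z'=-S_q(0;y)$, using the branch of $S$ near $T_0$. By Step 1, the $q$-derivatives of $S$ are uniformly bounded. Taylor's formula gives

$$z'=v+Hq+O(|q|^2),\qquad z_0=t-T_0+v^\top q+\tfrac12q^\top Hq+O(|q|^3).\tag{9}$$

Thus $|z'|\asymp|w|$ and $|z_0-(t-T_0)|\le C_1|z'|^2$. It follows that, for small $\delta'$, the map $z=(z_0,z')$ is proper over

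$$\mathcal D=\{|z_0|<\delta',\ |z'|<\delta',\ \operatorname{Im}z_0<-2C_1|z'|^2\}.$$

Its fibres are finite, because $y$ is locally constant on compact analytic sets. A point $(z_0,0)$ has the single preimage $(0,T_0+z_0)$, where $dz$ is invertible. So $z$ has degree one, and is a biholomorphism over $\mathcal D$.

We obtain $y=Y(z)$, with $Y$ bounded and holomorphic on $\mathcal D$. By Step 5 of B.1, the coordinates of $Y$ are algebraic over the functions $\cos(T_0+z_0)$ and $z'\sin(T_0+z_0)$.

**Step 4: no branching at the parabolic scale.** Consider the geodesics $\varepsilon w$, for small $\varepsilon>0$ and $w$ in a small neighbourhood of a general real point. They are generic. The roots $T_j(\varepsilon w)$ that approach $T_0$ are convergent Puiseux series in $\varepsilon$, with coefficients holomorphic in $w$.

Choose the neighbourhood so that the other roots stay away from $T_0$, and so that each nonzero series $T_j-T_0$ or $T_j-T_l$ has a nonvanishing leading coefficient. Differentiating in $w$ shows that $e_j=(\partial T_j/\partial v)(\varepsilon w)$ satisfies

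$$|e_j|\le C|T_j-T_0|/\varepsilon,\qquad|e_j-e_l|\le C|T_j-T_l|/\varepsilon.\tag{10}$$

Put $\zeta=(t-T_0)/\varepsilon^2$. Each rescaled root either tends to infinity or stays in a fixed disc $|\zeta|\le K/2$. The roots of the second kind are at least $\varepsilon^C$ apart.

For real $w$, apply Lemma B.5 to $C_{\varepsilon w}(2K\varepsilon^2)$ and the vectors $\hat e_j=e_j/\varepsilon$. Its hypotheses follow from (8), (10) and Lemmas B.2–B.3, with $\omega=C\varepsilon^{2/N}$. At a ramification point we would have

$$1=e_j^\top H_te_j=\hat e_j^\top H_\zeta\hat e_j=O\big(\varepsilon^{2/N}\log(1/\varepsilon)\big).$$

This is impossible for small $\varepsilon$. So the component is a single disc. By Lemmas B.1–B.2, the function $y_\varepsilon(\zeta)=y(\varepsilon w,T_0+\varepsilon^2\zeta)$ is holomorphic on any given compact subset of $\mathbb C$ once $\varepsilon$ is small.

**Step 5: $Y$ extends across $0$.** For each such real $w$, Lemma B.6 gives an expansion $y_\varepsilon=\sum_a\varepsilon^ay_a(\zeta)$ with entire coefficients. The equations for $y_\varepsilon$ have coefficients in $\mathbb C[\zeta][[\varepsilon]]$. By the Newton–Puiseux theorem, each $y_a$ is algebraic, and hence a polynomial. Step 1 shows that all exponents are nonnegative and that the term with $a=0$ is constant.

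Since $z$ is holomorphic in $y$, the rescaled coordinates $Z_\varepsilon=(z_0/\varepsilon^2,z'/\varepsilon)$ also have an expansion with polynomial coefficients. By (9), its leading term is

$$Z^0(\zeta)=\big(\zeta+v^\top q+\tfrac12q^\top H_0q,\ v+H_0q\big).$$

Lemma B.6 also gives

$$Y(\varepsilon^2Z_0,\varepsilon Z')=\sum_{a\ge0}\varepsilon^aY_a(Z)\qquad\text{on }\{\operatorname{Im}Z_0<-2C_1|Z'|^2\}.$$

By uniqueness of the expansion, $Y_a$ is homogeneous of degree $a$ when $Z_0$ has weight two and $Z'$ has weight one.

We show by induction on $a$ that $Y_a$ is a polynomial. For $\operatorname{Im}\zeta$ sufficiently negative, compare the coefficients of $\varepsilon^a$ in $y=Y(z)$. The earlier terms contribute polynomials in $\zeta$, so $Y_a(Z^0(\zeta))$ is a polynomial in $\zeta$.

The vectors $v+H_0q$ fill an open subset of $\mathbb C^m$. By Baire's theorem and analytic continuation, some derivative $\partial_{Z_0}^lY_a$ vanishes identically. The coefficients of $Y_a$ as a polynomial in $Z_0$ are entire and homogeneous in $Z'$, so they are polynomials. This completes the induction.

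Thus $\sum_aY_a$ is a formal power series, and it satisfies the same polynomial equations as $Y$. A formal series that is algebraic over the convergent series is convergent (Artin, 1968). So $Y$ extends holomorphically to a neighbourhood of $0$.

**Step 6: return to geodesics.** Solve

$$S(q;Y(z))=t,\qquad-S_q(q;Y(z))=v$$

for $z$. At $q=0$ the left sides are $T_0+z_0$ and $z'$, so the implicit function theorem applies. Then $Y(z(w,t))$ is holomorphic near $(0,T_0)$. It agrees with the principal branch on a nonempty open subset of $U$, so it is the required extension. ∎

### B.6 Proof of Theorem 4.2

Sufficiency was shown in Section 4.2. For necessity we use two elementary facts.

- An entire function that is algebraic over $\mathbb C(e^{it})$ has finitely many translates by $2\pi\mathbb Z$, so it is a Laurent polynomial in $e^{it/j}$ for some integer $j$. The same holds with $e^t$ in place of $e^{it}$. An entire function algebraic over $\mathbb C(t)$ is a polynomial.
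- For fixed $r$, the function $\Theta(\cdot,r)$ is analytic on the connected manifold $SM$. If it takes countably many values on a set of full measure, it is constant.

**Closed manifolds.** Take a generic geodesic. By Proposition B.1, $\det G(t,t')$ is a Laurent polynomial in $e^{it/j}$ and $e^{it'/j}$. By (5), it can vanish only where $\sin t\,\sin t'\sin(t-t')=0$. Unique factorization gives

$$\det G(t,t')=a(t)\,b(t')\,\chi(t-t'),$$

where $\chi(r)$ is a product of factors $e^{ir/j}-\lambda$ with $\lambda$ a root of unity. The determinant is symmetric in $t$ and $t'$, so (7) yields

$$\alpha(t,t')^2=\frac{\sin^{2m}r\;\chi(0)^2}{\chi(r)\chi(-r)},\qquad r=t-t'.$$

Only countably many functions have this form, so $M$ is harmonic. It is also Blaschke, by Theorem 4.1. Theorem 3.1(a) and (b) show that $M$ is a rank one symmetric space.

**Noncompact covers of closed manifolds.** By Theorem 4.1, $M$ has no cut points, so it is simply connected, and $c$ is $-t^2/2$ or $-\cosh t$. By Poincaré recurrence, almost every geodesic is both generic and recurrent in the closed quotient.

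Fix such a geodesic and $r>0$. By (7), the function $t\mapsto\Theta(\dot\gamma(t),r)$ is algebraic in $t$ or in $e^t$. It is bounded, so it has a limit as $t\to\infty$. Recurrence forces each of its values to equal that limit. Hence $\alpha(t,t')=\theta(t-t')$ for some function $\theta$.

By (7), both $\theta(t-t')$ and $(\operatorname{sn}^m/\theta)(t-t')$ are kernels of finite rank on $(0,\infty)^2$. By the argument of Step 1 in B.1, both functions are entire. So the zeros of $\theta$ lie among those of $\operatorname{sn}$. Moreover, $\theta$ is algebraic in $t$ or in $e^t$, and $\theta(t)\sim t^m$ at $0$.

If $c=-t^2/2$, then $\theta=t^m$. So $M$ is Ricci-flat and its balls have Euclidean volume. The equality case of Bishop's comparison theorem gives $M=\mathbb R^n$.

If $c=-\cosh t$, then $\theta$ is a Laurent polynomial in $e^{t/j}$ whose zeros are roots of unity. There are countably many such functions with the given normalization, so $M$ is harmonic. Since $\theta$ is nonconstant and $\theta(-t)=(-1)^m\theta(t)$, we have $\theta(t)\asymp e^{ht}$ as $t\to\infty$ for some $h>0$. Theorem 3.1(c) completes the proof. ∎

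## References

- Artin, M. (1968). On the solutions of analytic equations. *Invent. Math.* 5.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Besse, A. L. (1978). *Manifolds All of Whose Geodesics Are Closed.* Springer.
- Bishop, R. L. (1977). Decomposition of cut loci. *Proc. Amer. Math. Soc.* 65.
- Bishop, R. L. and O'Neill, B. (1969). Manifolds of negative curvature. *Trans. Amer. Math. Soc.* 145.
- Borel, A. (1963). Compact Clifford–Klein forms of symmetric spaces. *Topology* 2.
- Da Costa, N., Mostajeran, C., Ortega, J.-P. and Said, S. (2023). Geometric learning with positively decomposable kernels. arXiv:2310.13821.
- Damek, E. and Ricci, F. (1992). A class of nonsymmetric harmonic Riemannian spaces. *Bull. Amer. Math. Soc.* 27.
- Faraut, J. and Harzallah, K. (1974). Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier* 24.
- Feragen, A., Lauze, F. and Hauberg, S. (2015). Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*.
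- Gu, A., Sala, F., Gunel, B. and Ré, C. (2019). Learning mixed-curvature representations in product spaces. *ICLR*.
- Knieper, G. (2012). New results on noncompact harmonic manifolds. *Comment. Math. Helv.* 87.
- Kroshnin, A., Ma, T. and Stepanov, E. (2025). On the signature of squared distance matrices of metric measure spaces. arXiv:2508.07340.
- López, F., Pozzetti, B., Trettel, S., Strube, M. and Wienhard, A. (2021). Symmetric spaces for graph embeddings: a Finsler–Riemannian approach. *ICML*.
- Nickel, M. and Kiela, D. (2017). Poincaré embeddings for learning hierarchical representations. *NIPS*.
- Nickel, M. and Kiela, D. (2018). Learning continuous hierarchies in the Lorentz model of hyperbolic geometry. *ICML*.
- Okuno, A., Hada, T. and Shimodaira, H. (2018). A probabilistic framework for multi-view feature learning with many-to-many associations via neural networks. *ICML*.
- Okuno, A. and Shimodaira, H. (2018). On representation power of neural network-based graph embedding and beyond. arXiv:1805.12332.
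- Sakamoto, K. (1977). Planar geodesic immersions. *Tôhoku Math. J.* 29.
- Sakamoto, K. (1982). Helical immersions into a unit sphere. *Math. Ann.* 261.
- Szabó, Z. I. (1990). The Lichnerowicz conjecture on harmonic manifolds. *J. Differential Geom.* 31.
- Yang, C. T. (1980). Odd-dimensional wiedersehen manifolds are spheres. *J. Differential Geom.* 15.

**Sources of the method.** Continuing geodesics to complex time, and the definiteness in Lemma B.2, come from the theory of Grauert tubes: L. Lempert and R. Szőke, *Math. Ann.* 290 (1991), and V. Guillemin and M. Stenzel, *J. Differential Geom.* 34 (1991). D. Burns and K. K. Leung, *Math. Ann.* 371 (2018), prove rigidity for Zoll metrics whose tube is assumed to be entire. Proposition B.1 is in the spirit of M. Zerner's extension theorem for linear equations, *C. R. Acad. Sci. Paris* 272 (1971).
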